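# The price of calming: steps versus effective dimension in nonlinear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calming (Spokoiny, 2019) relaxes a nonlinear inverse problem by an auxiliary image parameter with a Gaussian prior. We determine how its accuracy depends on the effective dimension $m$ and on the number $r$ of steps made with updated priors. The noise is white, of level $n^{-1/2}$, in an infinite dimensional data space. The source has Sobolev smoothness $s$. The known operator has two-sided stability of degree $\alpha$ and $k$ bounded derivatives. Each step uses a fresh sample, any source prior on a ball of radius $m$, and at most $m$ posterior draws.

Let $q=\max\{1,(k-1)s/\alpha\}$, and let $p$ be the effective dimension before calming, so that the minimax rate is $p^{-s}$. For $m\ge\max\{p,r,2\}$, the best error in the worst case over such operators lies between $(c/\log m)^{sq^r}$ and $(C/\log m)^{sq^r}+Cp^{-s}$. Thus, for polynomial $m$ and $q>1$, the minimax rate takes $\log_q(\log n/\log\log n)+O(1)$ steps. For polynomial $m$ and $q=1$, the error stays logarithmic after polynomially many steps. We also show that, for the advection equation with unknown speed and a profile of smoothness $s\ge1$, one calming step needs effective dimension of exact order $p^2$ to attain the minimax rate.

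*AMS Subject Classification:* Primary 62F15. Secondary 62C20, 65J22.

*Keywords:* calming, effective dimension, iterated Bayes procedure, lower bound.

## 1 Introduction

Consider the recovery of a source $f^*$ from
$$
Y=A(f^*)+n^{-1/2}\xi, \tag{1.1}
$$
where $A$ is a known nonlinear operator and $\xi$ is white noise. Rates for likelihood methods usually follow from a Lipschitz bound, a stability estimate and empirical process theory; see Nickl, van de Geer and Wang (2020).

Spokoiny (2019) proposed another route, called *calming*. The image $g=A(f)$ becomes a separate parameter with its own Gaussian prior, tied to $f$ by a quadratic penalty. The noise then enters linearly, and this yields concentration and Gaussian approximation bounds in terms of an effective dimension. Spokoiny (2023) develops a version with a linear smoothing operator and a warm start. Related methods, which smooth the data or relax the equation, are studied for specific PDEs by Koers, Szabó and van der Vaart (2024) and Wang (2026).

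Two assertions of Spokoiny (2019) motivate this paper. The first is that a suitable prior on $g$ preserves the order of the effective dimension. The theorems there secure this through a coordination condition, denoted $(G|\Gamma)$. The second, in Section 2.2 of that paper, is that repeating the Bayes step with re-centred priors and fresh samples converges in logarithmically many steps. We ask what can be achieved in these two respects from smoothness and stability of $A$ alone.

Our main result is the trade-off between the number $r$ of steps and the effective dimension $m$ of each step. Let $f^*$ have Sobolev smoothness $s$ and be known in advance to within $\rho$. Let $A$ have two-sided stability of degree $\alpha$ and $k$ bounded derivatives. Put
$$
p=\big\lfloor n^{1/(2s+2\alpha+1)}\big\rfloor,\qquad
q=\max\Big\{1,\frac{(k-1)s}{\alpha}\Big\},\qquad
\varepsilon=\min\big\{\rho,(\log nm)^{-s}\big\}. \tag{1.2}
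$$
For the procedures defined in Section 2.2 and $m\ge\max\{p,r,2\}$, the optimal risk $R$ for the worst operator satisfies
$$
(c\varepsilon)^{q^r}\le R\le(C\varepsilon)^{q^r}+Cp^{-s}.
$$

Without a warm start, the first assertion therefore fails in general. One step may need effective dimension $\exp(cp^{1/q})$, and a fixed number $r$ of steps may need $\exp(cp^{1/q^r})$. The second assertion can be improved to order $\log\log n$ when $(k-1)s>\alpha$, and no further with polynomial $m$. It fails for polynomial $m$ when $(k-1)s\le\alpha$. The conditional theorems of Spokoiny (2019) are not contradicted.

The mechanism is that one step essentially sees the data in a subspace chosen beforehand. We construct one operator for which each block of coefficients of $f$ selects the subspace in which the next block is recorded. A step then reveals one more block. Smoothness of $A$ forces the sizes of successive blocks to decrease like $a,a^q,a^{q^2},\dots$. Conversely, an interpolation inequality shows that the tangent space at a point of accuracy $a$ suffices to reach accuracy $a^q$.

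The closest earlier result on the positive side is Theorem 2 of Alberti and Santacesaria (2022). It shows that Lipschitz stability survives a projection of the data which nearly contains all tangent spaces. Our Lemma 5.5 is a quantitative form of their argument. Increasing the resolution from step to step follows de Hoop, Qiu and Scherzer (2015).

On the negative side, instances that reveal one piece per round go back at least to Nemirovski (1994). A doubly logarithmic oracle bound for second-order optimization appears in Arjevani, Shamir and Shiff (2019). Lower bounds for adaptive linear measurements of sparse vectors and matrices are due to Arias-Castro, Candès and Davenport (2013), Price and Woodruff (2013), and Kacham and Woodruff (2023). We use the divergence argument customary in that literature. Bandeira, Maillard, Nickl and Wang (2023) prove cold-start barriers for local Markov chains in nonlinear regression, whereas our bound does not require local moves. We know of no earlier determination of the trade-off above.

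Some restrictions should be stated at the outset. The lower bound concerns a constructed operator and a data space of dimension much larger than $m$. It covers posterior draws and linear measurements, but not exactly computed posterior modes or means. The upper bound uses discrete, non-Gaussian priors on $f$, and we make no claim about its running time.

Section 2 defines the procedures and Section 3 states the main results. Section 4 treats the advection equation and infinitely smooth operators. The proofs are in Section 5, and the appendix lists the classical facts that they use.

## 2 Iterated calming

Let $f\in\ell^2$, and write $\|f\|_t^2=\sum_{j\ge1}j^{2t}f_j^2$ and $\|f\|=\|f\|_0$. The operator $A$ takes values in a separable, infinite dimensional Hilbert space $\mathcal Y$, and $\xi$ in (1.1) is Gaussian white noise on $\mathcal Y$. For $s>0$ and $0<\rho\le1$, the source belongs to
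$$
\mathcal F_\rho=\{f:\ \|f\|_s\le1,\ \|f\|\le\rho\}.
$$
A small $\rho$ is a warm start, and $\rho=1$ means that there is none.

### 2.1 One step

Fix $\lambda>0$, a prior $\pi$ on $f$, and a prior $N(g_0,\Sigma)$ on $\mathcal Y$ with $\Sigma$ of trace class. The calmed posterior is proportional to
$$
\exp\Big\{n\langle Y,g\rangle-\frac n2\|g\|^2-\frac\lambda2\|g-A(f)\|^2\Big\}\,\pi(df)\,N(g_0,\Sigma)(dg).
$$
Define
$$
T=(n+\lambda)\Sigma\,\{I+(n+\lambda)\Sigma\}^{-1},\qquad \tau=\frac{n\lambda}{n+\lambda},
$$
so that $0\le T\le I$ and $\tau\le n$. Completing the square in $g$ gives
$$
f\mid Y\ \propto\ \exp\{\tau\langle TY,A(f)\rangle-W(f)\}\,\pi(df), \tag{2.1}
$$
$$
g\mid f,Y\ \sim\ N\Big(T\,\frac{nY+\lambda A(f)}{n+\lambda}+(I-T)g_0,\ \frac{T}{n+\lambda}\Big). \tag{2.2}
$$
Here the function
$$
W(f)=\tfrac12\big\langle A(f),\{\tau T+\lambda(I-T)\}A(f)\big\rangle-\lambda\langle(I-T)g_0,A(f)\rangle
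$$
does not involve the data. Since $T$ has finite trace, $TY\in\mathcal Y$ almost surely. We take (2.1) and (2.2) as the definition of the posterior in infinite dimension.

### 2.2 Procedures with several steps

A *procedure with $r$ steps and budget $m$* has a new independent sample $Y$ from (1.1) at each of at most $r$ steps. It accesses that sample in one of two ways.

* In a *calming step*, it chooses $\lambda,g_0,\Sigma$ with $\operatorname{tr}T\le m$ and any prior $\pi$ supported in $\{\|f\|\le m\}$. It receives at most $m$ independent draws of $(f,g)$ from the calmed posterior.
* In a *linear step*, it chooses an orthogonal projection $P$ of rank at most $m$ and receives $PY$.

All choices, and the final estimate $\hat f$, are measurable functions of earlier outputs and of internal randomness. The procedure knows $A$ and has unlimited computing power.

Calming steps include the iterated Bayes scheme of Spokoiny (2019), with the prior on $f$ restricted to a ball and with means and covariances updated from the draws. Linear steps include any batch of $m$ evaluations of the log-likelihood, calmed or not, or of its directional derivatives. They also include smoothing of rank $m$.

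A procedure made of linear steps gains nothing by reusing one sample. Given the past, the noise orthogonal to the directions already observed is again white, so fresh samples can simulate the reuse.

## 3 Steps versus effective dimension

### 3.1 Conditions

Fix $\alpha>0$, an integer $k\ge2$, and $K\ge1$. Let $\mathcal A(K)$ be the class of operators with $A(0)=0$ that satisfy the following two conditions.

**(S)** *For all $f,f'\in\ell^2$,*
$$
K^{-1}\|f-f'\|_{-\alpha}\le\|A(f)-A(f')\|\le K\|f-f'\|_{-\alpha}.
$$

**(D$_k$)** *The restriction of $A$ to each finite dimensional subspace is of class $C^k$, and for all $f,h_1,\dots,h_k\in\ell^2$,*
$$
\|D^kA(f)[h_1,\dots,h_k]\|\le K\|h_1\|\cdots\|h_k\|.
$$

Spokoiny (2019) works with three or four derivatives.

### 3.2 Effective dimension

By (S), the Fisher information $F$ is comparable to $n\operatorname{diag}(j^{-2\alpha})$ at every point. Take the rate-optimal penalty $G^2=p\operatorname{diag}(j^{2s})$, with $p$ from (1.2). If $s+\alpha>1/2$, the effective dimension $\operatorname{tr}\{F(F+G^2)^{-1}\}$ of the original problem is of order $p$. The minimax rate on $\mathcal F_1$ from one full sample is $p^{-s}$, as for a linear operator.

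With $\Sigma=\Gamma^{-2}$, the quantity $\operatorname{tr}T$ is the effective dimension $\mathtt p_g$ of the auxiliary parameter in Section 3.2 of Spokoiny (2019). Our budget constrains only this part of the total effective dimension.

### 3.3 Main results

Throughout, $n,m\ge2$, and $p,q,\varepsilon$ are given by (1.2). Define
$$
R_A(r,m,\rho)=\inf\ \sup_{f^*\in\mathcal F_\rho}\mathbb E\|\hat f-f^*\|,
$$
where the infimum is over procedures with $r$ steps and budget $m$.

**Theorem 3.1.** *There are constants $K_0=K_0(k,\alpha)$ and $c=c(s,\alpha,k)>0$, and a single operator $A\in\mathcal A(K_0)$, with the following property. For all $n,m,\rho$ and $1\le r\le m$, and every procedure with $r$ steps and budget $m$, some $f^*\in\mathcal F_\rho$ satisfies*
$$
\mathbb P\big(\|\hat f-f^*\|\ge(c\varepsilon)^{q^r}\big)\ge\tfrac12 .
$$

**Theorem 3.2.** *There is a constant $C=C(s,\alpha,k,K)$ such that, for every $A\in\mathcal A(K)$, all $n,\rho$, all $r\ge1$ and all $m\ge p$,*
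$$
R_A(r,m,\rho)\le(C\varepsilon)^{q^r}+Cp^{-s}.
$$
*The bound is attained by calming steps with $\lambda=n$, finitely supported priors on $f$, and one draw each. In every step after the first, the prior on $g$ is supported in a tangent space of dimension at most $p$ at the current estimate.*

So the tangent-space priors on $g$ suggested by Spokoiny (2019) can attain the best order of convergence. Enlarging their dimension from $p$ to any power of $n$ does not improve that order.

**Corollary 3.3.** *Fix $K\ge K_0$, $\gamma\ge1$ and $C'>C$. Let $R=\sup_{A\in\mathcal A(K)}R_A$ and $n\to\infty$.*

1. *If $(k-1)s>\alpha$ and $p\le m\le n^\gamma$, the least $r$ with $R(r,m,1)\le C'p^{-s}$ is*
$$
\frac{\log\log n-\log\log\log n}{\log q}+O(1).
$$
2. *If $(k-1)s\le\alpha$ and $p\le m\le n^\gamma$, then $R(r,m,1)\asymp(\log n)^{-s}$ uniformly in $1\le r\le m$.*
3. *For fixed $r$, the least $m\ge p$ with $R(r,m,1)\le C'p^{-s}$ satisfies $\log m\asymp p^{1/q^r}$.*
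4. *For fixed $r$ and $p\le m\le n^\gamma$, one has $R(r,m,\rho_n)=O(p^{-s})$ if and only if $\rho_n=O(p^{-s/q^r})$.*

## 4 Further results

### 4.1 Advection with unknown speed

One level of the mechanism behind Theorem 3.1 occurs in the equation $\partial_tu+v\,\partial_xu=0$ on the circle. The unknown is $f=(v,z)$, where $z\in\ell^2$ contains the cosine coefficients of an even initial profile. In $\mathcal Y=L^2([0,1]^2)$, put
$$
A(v,z)=\sum_{j\ge1}z_j\psi_{j,v},\qquad \psi_{j,v}(t,x)=\sqrt2\cos\{2\pi j(x-vt)\}.
$$
The speed selects the subspace in which the profile is recorded. This operator is not in $\mathcal A(K)$, so we treat it separately.

Let $s\ge1$ and $\Theta=\{(v,z):0\le v\le1,\ \|z\|_s\le1\}$. In this example $p=\lfloor n^{1/(2s+1)}\rfloor$, and the minimax rate for $z$ is $p^{-s}$.

**Theorem 4.1.** *Let $m\ge1$ and $J=\lceil(32n\sqrt m)^{1/(2s+2)}\rceil$. Consider any calmed posterior with $\operatorname{tr}T\le m$, with any prior $\pi$ on $(v,z)$, bounded or not. Then some $(v^*,z^*)\in\Theta$ satisfies*
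$$
\mathbb E\,\mathbb P\Big(\|z-z^*\|<\tfrac12(2J)^{-s}\ \Big|\ Y\Big)\le2e^{-J/16}.
$$
*Conversely, there is a calmed posterior with $\operatorname{tr}T=40p^2$ such that, uniformly on $\Theta$ and with $C=C(s)$,*
$$
\mathbb E\,\mathbb P\big(\|z-z^*\|>Cp^{-s}\mid Y\big)\le e^{-p}.
$$

If $m=o(p^2)$, then $J=o(p)$. Hence, in this model, one calming step must square the effective dimension to contract uniformly at the minimax rate.

### 4.2 Infinitely smooth operators

The order $q$ grows with $k$. Even so, bounded derivatives of all orders do not make a fixed number of steps sufficient for a polynomial rate.

**Theorem 4.2.** *For any $s,\alpha>0$ there is an operator that satisfies* (S)*, satisfies* (D$_k$) *for every $k$ with a constant depending on $k$, and has the following property. For fixed $r$ and $\gamma$ there is a constant $C$ such that, for all large $n$ and $r\le m\le n^\gamma$,*
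$$
R_A(r,m,1)\ge\exp\{-C(\log\log n)^{r+1}\}.
$$

## 5 Proofs of the main results

We write $|\cdot|$ for Euclidean norms, $L=\operatorname{diag}(j^{-\alpha})$, and $\beta=\alpha/(k-1)$. Thus $q=\max\{1,s/\beta\}$.

### 5.1 Construction of the operator

For each $d$, Lemma A.1 gives a set $\mathcal C_d$ of $\lceil e^{d/8}\rceil$ unit vectors in $\mathbb R^d$ with pairwise distances at least one. Take a Euclidean space with an orthonormal basis consisting of a vector $o$ and vectors $o_u$, $u\in\mathcal C_d$. Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $x,y\in\mathbb R^d$, set
$$
\theta_u=\frac\pi2\,\phi(16|x-u|^2)\,\phi(|y|^2),\qquad
\Psi(x,y)=o+\sum_{u\in\mathcal C_d}\big\{(\cos\theta_u-1)\,o+\sin\theta_u\,o_u\big\}.
$$
The functions $\theta_u$ have disjoint supports, since $\sqrt2/4<1/2$. Hence $\Psi$ is a unit vector with nonnegative coordinates, and
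$$
\Psi(u,y)=o_u\qquad\text{for }u\in\mathcal C_d,\ |y|\le1. \tag{5.1}
$$

Each derivative of $\Psi$ is bounded, as a multilinear map, independently of $d$. Indeed, $\phi$ is composed only with squared norms, and its derivatives vanish unless those norms are bounded. The derivatives of $\Psi$ also vanish for $|y|^2>2$. By the product rule, $H(x,y)=y\otimes\Psi(x,y)$ therefore satisfies
$$
\|D^lH\|\le C_k\qquad(1\le l\le k), \tag{5.2}
$$
with $C_k$ independent of $d$.

Consider pairwise disjoint sets of indices, called *blocks*, with $B\subset[J_B,2J_B)$ for each block $B$. A *link* is a triple $(B',B,b)$ such that
$$
\#B'=\#B,\qquad J_{B'}\le J_B,\qquad 0<b\le1,\qquad (2J_B)^{-\alpha}\le b^{k-1}. \tag{5.3}
$$
We call $B'$ its parent and $B$ its child, and we allow $B'=B$. Take a family of links in which each block is a parent at most once and a child at most once.

Define $A(f)$ as an orthogonal direct sum. Each link contributes the component
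$$
A_B(f)=(Lf_B)\otimes\Psi(f_{B'}/b,f_B/b)=b\,(L\otimes I)\,H(f_{B'}/b,f_B/b).
$$
Each index $j$ that lies in no child contributes the component $j^{-\alpha}f_j$.

**Lemma 5.1.** *Every such operator belongs to $\mathcal A(K_0)$, where $K_0$ depends only on $k$ and $\alpha$.*

*Proof.* For two values $\Psi,\Psi'$, we have $\kappa=\langle\Psi,\Psi'\rangle\in[0,1]$. Hence
$$
|y\otimes\Psi-y'\otimes\Psi'|^2=\kappa|y-y'|^2+(1-\kappa)(|y|^2+|y'|^2)\ge\tfrac12|y-y'|^2.
$$
Summing over the components gives the lower bound in (S).

Write $[h]_B^2=|h_{B'}|^2+|h_B|^2$. By (5.2), for $1\le l\le k$,
$$
\|D^lA_B(f)[h_1,\dots,h_l]\|\le C_k\,J_B^{-\alpha}\,b^{1-l}\prod_{i\le l}[h_i]_B. \tag{5.4}
$$
All indices in $B'\cup B$ are below $2J_B$, so $J_B^{-\alpha}[h]_B\le2^\alpha[Lh]_B$. Also $\sum_B[h]_B^2\le2\|h\|^2$. The case $l=1$ of (5.4) thus gives the upper bound in (S).

By (5.3), $J_B^{-\alpha}b^{1-l}\le2^\alpha$ for all $l\le k$. So the squares of (5.4) sum to at most $C_k^24^\alpha2^l\prod_i\|h_i\|^2$. For fixed directions, the series converges uniformly in $f$. This justifies termwise differentiation on finite dimensional subspaces and proves (D$_k$). ∎

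We now choose the links. In both cases, $d$ runs over the powers $2^\nu$, $\nu\ge0$.

**The case $q=1$.** Use the links $(B,B,b)$ with $B=\{d,\dots,2d-1\}$, $J_B=d$ and $b=(2d)^{-s}$. Condition (5.3) holds because $(k-1)s\le\alpha$.

**The case $q>1$.** For each $d$, put $J_0=2d$ and define recursively
$$
a_i=2^{-i-1}(2J_i)^{-s},\qquad J_{i+1}=\text{the least power of two that is at least }a_i^{-1/\beta}. \tag{5.5}
$$
Then $J_{i+1}\ge(2J_i)^q>J_i$ and $a_{i+1}\le a_i/2$. Let
$$
B_i=\{J_i+d,\dots,J_i+2d-1\}\subset[J_i,2J_i).
$$
The two highest nonzero binary digits of an element of $B_i$ determine $J_i$ and $d$. So the blocks are disjoint over all pairs $(d,i)$. Use the links $(B_i,B_{i+1},a_i)$, $i\ge0$, which satisfy (5.3) by (5.5).

Since $J_{i+1}\le2a_i^{-1/\beta}$, we have
$$
\log(1/a_{i+1})\le q\log(1/a_i)+(i+2+2s)\log2 .
$$
Divide by $q^{i+1}$ and sum over $i<r$. The series $\sum_iq^{-i-1}(i+2+2s)$ converges, so
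$$
a_r\ge(c_0a_0)^{q^r},\qquad a_0=\tfrac12(4d)^{-s}, \tag{5.6}
$$
with $c_0>0$ independent of $d$ and $r$.

### 5.2 Proof of Theorem 3.1

The operator $T$ may have infinite rank. We first show that its small eigenvalues have little effect on the draws.

**Lemma 5.2.** *Let $A\in\mathcal A(K)$ and $r\le m$. For every procedure with $r$ steps and budget $m$, there is a procedure with $r$ linear steps of rank at most $M=24K^2nm^5$ such that, for each $f^*\in\mathcal F_1$, the laws of the two estimates differ by at most $1/4$ in total variation.*

*Proof.* Consider one calming step, conditionally on the past. Put $\zeta=(24K^2nm^4)^{-1}$. Let $P$ be the spectral projection of $T$ for the eigenvalues above $\zeta$. Its rank is at most $m/\zeta=M$.

The new procedure observes $PY$, generates its own white noise $\xi'$, and draws from the calmed posterior for the data
$$
Y^\circ=PY+n^{-1/2}(I-P)\xi'.
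$$
These data have the law of $Y-w$, where $w=(I-P)A(f^*)$. Since $\|w\|\le K$, we have $\|Tw\|\le\zeta K$ and $\langle w,Tw\rangle\le\zeta K^2$.

Compare the posteriors for $Y$ and $Y-w$. On the support of $\pi$, we have $\|A(f)\|\le Km$. So the exponents in (2.1) differ by at most $nmK^2\zeta$, and the Kullback–Leibler divergence between the $f$-marginals is at most $2nmK^2\zeta$. The divergence between the conditional laws (2.2) is
$$
\frac{n^2\langle w,Tw\rangle}{2(n+\lambda)}\le\frac{nK^2\zeta}2 .
$$
For $m$ draws, the divergence is thus at most $3nm^2K^2\zeta=1/(8m^2)$. Pinsker's inequality bounds the total variation distance by $1/(4m)$. Average over $Y$ and couple the two procedures step by step. ∎

It now suffices to treat linear steps with projections $P_1,\dots,P_r$ of rank at most $M$. Let $d$ be the least power of two with
$$
d\ge\max\{\rho^{-1/s},\ 8\log(16mnM)\}.
$$
Then $N=\#\mathcal C_d\ge16rnM$, and $d$ is at most a constant multiple of $\varepsilon^{-1/s}$. Steps 1 to 3 treat the case $q>1$.

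**Step 1. A random source.** Let $u_0,\dots,u_r$ be independent and uniform on $\mathcal C_d$. Put $f^*_{B_i}=a_iu_i$ for $0\le i\le r$, and set all other coefficients to zero. Then $\|f^*\|_s^2\le\sum_i4^{-i-1}<1$ and $\|f^*\|\le2a_0\le\rho$, so $f^*\in\mathcal F_\rho$. By (5.1),
$$
A(f^*)=\sum_{i=0}^rw_i,\qquad w_0=a_0Lu_0,\qquad w_i=a_i(Lu_i)\otimes o_{u_{i-1}}\quad(i\ge1),
$$
where $u_i$ is placed in block $B_i$ and $w_i$ lies in the corresponding component.

**Step 2. A reference experiment.** Let $\mathbb P$ be the joint law of the $u_i$, the internal randomness and the observations. Define $\mathbb Q$ in the same way, except that the sample at step $t$ has mean $\mu_t=\sum_{i<t}w_i$.

Under $\mathbb Q$, the projection $P_t$ depends on the source only through $u_0,\dots,u_{t-2}$. For $i\ge t$, the vector $u_{i-1}$ is therefore independent of $(P_t,u_i)$. As $u_{i-1}$ ranges over $\mathcal C_d$ with $u_i$ fixed, $w_i$ ranges over $N$ orthogonal vectors of norm at most $a_i$. Hence
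$$
\mathbb E_{\mathbb Q}\|P_tw_i\|^2\le a_i^2M/N .
$$
Since $\sum_ia_i\le1$, Minkowski's inequality gives
$$
\mathbb E_{\mathbb Q}\|P_t\{A(f^*)-\mu_t\}\|^2\le M/N. \tag{5.7}
$$
By the chain rule for the divergence,
$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac n2\sum_{t=1}^r\mathbb E_{\mathbb Q}\|P_t\{A(f^*)-\mu_t\}\|^2\le\frac{rnM}{2N}\le\frac1{32}.
$$
So $\mathbb P$ and $\mathbb Q$ differ by at most $1/8$ in total variation.

**Step 3. The last block.** Under $\mathbb Q$, the estimate $\hat f$ is independent of $u_r$. At most one $u\in\mathcal C_d$ satisfies $|\hat f_{B_r}-a_ru|<a_r/2$. Therefore
$$
\mathbb P(\|\hat f-f^*\|<a_r/2)\le\frac1N+\frac18\le\frac14 .
$$
By Lemma 5.2, the same event has probability at most $1/2$ for the original procedure. This holds on average over $f^*$, and hence for some value of $f^*$. Finally, (5.6) and the choice of $d$ give $a_r/2\ge(c\varepsilon)^{q^r}$.

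**Step 4. The case $q=1$.** Take $f^*=bu$ on the block $\{d,\dots,2d-1\}$, with $b=(2d)^{-s}$ and $u$ uniform on $\mathcal C_d$. Then $f^*\in\mathcal F_\rho$. By (5.1), $A(f^*)=b(Lu)\otimes o_u$ ranges over $N$ orthogonal vectors of norm at most one.

Define $\mathbb Q$ with $\mu_t=0$ for all $t$. Under $\mathbb Q$, all projections and the estimate are independent of $u$, so (5.7) holds again. The remaining argument is unchanged and gives an error of at least $b/2\ge c\varepsilon$. ∎

### 5.3 Proof of Theorem 3.2 and Corollary 3.3

The first lemma holds for any operator.

**Lemma 5.3.** *Let $S$ be a finite set of sources and $P$ an orthogonal projection of finite rank. There is a calmed posterior with $\lambda=n$, $\Sigma=P/(2n)$, any given $g_0$, and $\pi$ supported on $S$, with the following properties. First, $T=P/2$. Second, for $f,f^\circ\in S$ and $\Delta=P\{A(f)-A(f^\circ)\}$, a draw $\tilde f$ satisfies*
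$$
\mathbb P(\tilde f=f)\le e^{-n\|\Delta\|^2/16}\qquad\text{whenever }\|\Delta\|\ge8\|A(f^*)-A(f^\circ)\|.
$$

*Proof.* The choices of $\lambda$ and $\Sigma$ give $T=P/2$ and $\tau=n/2$. Take $\pi(f)\propto\exp\{W(f)-n\|PA(f)\|^2/8\}$ on $S$. The posterior weight of $f$ is at most its ratio to the weight of $f^\circ$. By (2.1), this ratio is
$$
\exp\Big\{\frac n4\langle Y-A(f^\circ),\Delta\rangle-\frac n8\|\Delta\|^2\Big\}.
$$
Its expectation equals
$$
\exp\Big\{\frac n4\langle A(f^*)-A(f^\circ),\Delta\rangle+\frac n{32}\|\Delta\|^2-\frac n8\|\Delta\|^2\Big\},
$$
and the first term in the exponent is at most $n\|\Delta\|^2/32$. ∎

From now on, $A\in\mathcal A(K)$. Let $E_J$ be the span of the first $J$ coordinate vectors, and let $f^{*J}$ be the projection of $f^*$ on $E_J$. We seek projections $P$ that satisfy
$$
\|P\{A(f)-A(f')\}\|\ge\frac1{2K}\|f-f'\|_{-\alpha}. \tag{5.8}
$$

**Lemma 5.4.** *Let $f^*\in\mathcal F_1$, $1\le J\le p$ and $f^{*J}\in U\subset\mathcal F_1\cap E_J$. Let $S$ be a maximal $J^{-s-\alpha}$-separated subset of $U$ in the norm $\|\cdot\|_{-\alpha}$. If (5.8) holds on $S$, then the draw from Lemma 5.3 satisfies*
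$$
\mathbb P(\|\tilde f-f^*\|>C_1J^{-s})\le e^{-p},
$$
*where $C_1\ge1$ depends only on $K$.*

*Proof.* Put $\delta=J^{-s-\alpha}$, so that $n\delta^2\ge p\ge J$. Choose $f^\circ\in S$ with $\|f^\circ-f^{*J}\|_{-\alpha}\le\delta$. Since $\|f^*-f^{*J}\|_{-\alpha}\le\delta$, condition (S) gives $\|A(f^*)-A(f^\circ)\|\le2K\delta$.

By a comparison of volumes, at most $(2l+3)^J$ points $f\in S$ satisfy
$$
l\delta\le\|f-f^\circ\|_{-\alpha}<(l+1)\delta .
$$
For these points, (5.8) gives $\|\Delta\|\ge l\delta/(2K)$. So Lemma 5.3 applies when $l\ge32K^2$. For a sufficiently large integer $l_0=l_0(K)$,
$$
\mathbb P(\|\tilde f-f^\circ\|_{-\alpha}\ge l_0\delta)\le\sum_{l\ge l_0}\big\{(2l+3)e^{-l^2/(64K^2)}\big\}^p\le e^{-p}.
$$
Outside this event,
$$
\|\tilde f-f^*\|\le J^\alpha\|\tilde f-f^{*J}\|_{-\alpha}+J^{-s}\le(l_0+2)J^{-s}.\qquad∎
$$

The next lemma explains why tangent spaces suffice, however large $k$ is.

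**Lemma 5.5.** *Let $U\subset E_J$ be convex and covered by $\|\cdot\|$-balls of radius $\eta$ with centres $z_1,\dots,z_{N_0}\in E_J$. Let $P$ project on the sum of the spaces $DA(z_i)E_J$, so that its rank is at most $N_0J$. If $4K^2\eta J^\beta\le1$, then (5.8) holds on $U$.*

*Proof.* Fix $z,h\in E_J$, a unit vector $e\in E_J$, and a unit vector $y\in\mathcal Y$. Consider $\varphi(t)=\langle y,DA(z+te)h\rangle$ on $\mathbb R$. Conditions (S) and (D$_k$) give
$$
|\varphi|\le K\|h\|_{-\alpha},\qquad|\varphi^{(k-1)}|\le K\|h\|\le KJ^\alpha\|h\|_{-\alpha}.
$$
By Lemma A.2, $|\varphi'|\le2KJ^\beta\|h\|_{-\alpha}$. For $f\in U$ and a centre $z_i$ within distance $\eta$ of $f$, it follows that
$$
\|(I-P)DA(f)h\|\le\|\{DA(f)-DA(z_i)\}h\|\le2K\eta J^\beta\|h\|_{-\alpha}\le\frac{\|h\|_{-\alpha}}{2K}.
$$
Integrating along the segment from $f'$ to $f$ gives
$$
\|(I-P)\{A(f)-A(f')\}\|\le\frac{\|f-f'\|_{-\alpha}}{2K}.
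$$
Subtract this from the lower bound in (S). ∎

*Proof of Theorem 3.2.* We may assume that $\varepsilon$ is below a small constant. Otherwise the estimate $\hat f=0$ satisfies the bound for large $C$. Since $m\ge\max\{p,2\}$, we have $\log nm\asymp\log m$. In particular, $m$ is large whenever $\varepsilon<\rho$.

*The case $q=1$.* If $\varepsilon=\rho$, take $\hat f=0$. Otherwise put $J=\min\{p,\lfloor c_1\log m\rfloor\}$ and $U=\mathcal F_1\cap E_J$, and let $S$ be as in Lemma 5.4. The set $LS$ is $J^{-s-\alpha}$-separated in $\ell^2$ and lies in the unit ball of $\|\cdot\|_{s+\alpha}$. Lemma A.3 therefore gives $\#S\le m$ if $c_1$ is small.

Let $P$ project on the span of $A(S)$. Then (5.8) holds on $S$ by (S). By Lemma 5.4, one step has risk at most $C_1J^{-s}+2e^{-p}\le C\varepsilon+Cp^{-s}$.

*The case $q>1$.* Set $\eta_0=C_0\varepsilon$, with $C_0\ge1$ chosen below, and define
$$
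J_t=\min\big\{p,\lfloor(4K^2\eta_{t-1})^{-1/\beta}\rfloor\big\},\qquad
\eta_t=C_2\eta_{t-1}^q,\qquad C_2=2^s(4K^2)^qC_1 .
$$
With $C_3=C_2^{1/(q-1)}$, we have $C_3\eta_t=(C_3\eta_0)^{q^t}$. For small $\varepsilon$, the $\eta_t$ decrease and satisfy $\eta_t\le2^{-q^t}$, and $1\le J_1\le J_2\le\cdots$. Moreover,
$$
C_1J_t^{-s}\le\eta_t\qquad\text{whenever }J_t<p. \tag{5.9}
$$

At the first step, take $U=\mathcal F_\rho\cap E_{J_1}$. If $\varepsilon=\rho$, the ball of radius $\eta_0$ about zero covers $U$, and Lemma 5.5 gives a projection of rank at most $p\le m$.

If $\varepsilon<\rho$, Lemma A.3 shows that $\sqrt m$ balls of radius $\eta_0$ with centres in $U$ cover $U$, provided $C_0$ is large enough. Also $J_1\le(\log nm)^q\le\sqrt m$. So the rank is again at most $m$. In either case, obtain $\tilde f_1$ from Lemma 5.4.

At step $t\ge2$, take
$$
U=\{f\in\mathcal F_1\cap E_{J_t}:\ \|f-\tilde f_{t-1}\|\le\eta_{t-1}\}.
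$$
This convex set contains $\tilde f_{t-1}$. Apply Lemma 5.5 with the single centre $\tilde f_{t-1}$, which gives rank at most $p$. Draw $\tilde f_t$ as in Lemma 5.4, with $g_0=A(\tilde f_{t-1})$.

If $\|\tilde f_{t-1}-f^*\|\le\eta_{t-1}$, then $f^{*J_t}\in U$. Since the sample is fresh, Lemma 5.4 then gives $\|\tilde f_t-f^*\|\le C_1J_t^{-s}$, except with conditional probability $e^{-p}$.

Stop after step $r$, or after the first step with $J_t=p$ if that comes earlier. Since $\eta_t\le2^{-q^t}$, there are $O(\log(p+1))$ steps. If none of them fails, induction with (5.9) bounds the final error by $\max\{\eta_r,C_1p^{-s}\}$, and $\eta_r\le(C_3C_0\varepsilon)^{q^r}$. The error never exceeds $2$, so failures contribute $O(e^{-p}\log(p+1))=O(p^{-s})$ to the risk. ∎

*Proof of Corollary 3.3.* After halving $c$, the two theorems give
$$
(c\varepsilon)^{q^r}\le R(r,m,\rho)\le(C\varepsilon)^{q^r}+Cp^{-s}\qquad\text{for }m\ge\max\{p,r\}.
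$$
In parts 1 and 2, $\varepsilon\asymp(\log n)^{-s}$. This proves part 2. It also shows that the least $r$ in part 1 satisfies $q^r\asymp\log n/\log\log n$.

For fixed $r$, the inequality $R\le C'p^{-s}$ holds if $\varepsilon$ is at most a small multiple of $p^{-s/q^r}$. More generally, $R=O(p^{-s})$ is equivalent to $\varepsilon=O(p^{-s/q^r})$. Parts 3 and 4 follow from (1.2). ∎

### 5.4 Proof of Theorem 4.1

For each $v$, the functions $\psi_{j,v}$ are orthonormal, so $\|A(v,z)\|=\|z\|$.

**Step 1. Choice of the speed.** For $y\in\mathcal Y$, put $y_j(t)=\int_0^1y(t,x)e^{-2\pi ijx}dx$. Then
$$
\langle\psi_{j,v},y\rangle=\sqrt2\,\operatorname{Re}\int_0^1y_j(t)e^{2\pi ijvt}dt .
$$
Plancherel's identity in $v$ gives
$$
\sum_{J\le j<2J}\int_0^1\langle\psi_{j,v},y\rangle^2dv\le\sum_{J\le j<2J}\frac{2\|y_j\|^2}j\le\frac{\|y\|^2}J .
$$
Apply this to the eigenvectors of $T$. Since $\operatorname{tr}T^2\le m$, some $v^*\in[0,1]$ satisfies
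$$
\sum_{J\le j<2J}\|T\psi_{j,v^*}\|^2\le m/J .
$$

**Step 2. Choice of the profile.** Put $a=(2J)^{-s}$. For $\omega\in\{-1,1\}^J$, let $z^\omega$ equal $aJ^{-1/2}\omega$ on $\{J,\dots,2J-1\}$ and zero elsewhere. Then $\|z^\omega\|_s\le1$. Put $w^\omega=A(v^*,z^\omega)$.

The average of $\|Tw^\omega\|^2$ over $\omega$ is at most $a^2m/J^2$. So at least half of the sign vectors satisfy $\|Tw^\omega\|\le a\sqrt{2m}/J$, and we call these *good*. For good $\omega$ and $f$ in $\Omega=\{(v,z):\|z\|\le2a\}$,
$$
|\tau\langle Tw^\omega,A(f)\rangle|\le\frac{2\sqrt2\,n\sqrt m\,a^2}J\le n\sqrt m\,J^{-2s-1}\le\frac J{32}.
$$

Let $\Omega_\omega=\{(v,z):\|z-z^\omega\|<a/2\}$, which is a subset of $\Omega$. We may assume that $\pi(\Omega)>0$. Let $\Pi_\xi$ be the posterior for the pure noise $n^{-1/2}\xi$, conditioned on $\Omega$. For $Y=w^\omega+n^{-1/2}\xi$ with $\omega$ good, (2.1) gives
$$
\mathbb P(\Omega_\omega\mid Y)\le\frac{\mathbb P(\Omega_\omega\mid Y)}{\mathbb P(\Omega\mid Y)}\le e^{J/16}\,\Pi_\xi(\Omega_\omega).
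$$

If $\Omega_\omega$ and $\Omega_{\omega'}$ meet, then $\omega$ and $\omega'$ differ in fewer than $J/4$ places. By Lemma A.1, each point lies in at most a fraction $e^{-J/8}$ of these sets. The average of $\mathbb E\,\Pi_\xi(\Omega_\omega)$ over all $\omega$ is thus at most $e^{-J/8}$. Some good $\omega$ therefore has $\mathbb E\,\Pi_\xi(\Omega_\omega)\le2e^{-J/8}$, which proves the first assertion.

**Step 3. The upper bound.** Let $P$ project on the span of $t^l\cos2\pi jx$ and $t^l\sin2\pi jx$ for $1\le j\le p$ and $0\le l<40p$. Its rank is $80p^2$. Taylor expansion of $e^{-2\pi ijvt}$ gives, on $\Theta$,
$$
\|(I-P)A(v,z)\|\le p^{-s}+\frac{(2\pi p)^{40p}}{(40p)!}\le p^{-s}+2^{-40p}. \tag{5.10}
$$

Since $s\ge1$, we have $\|A(v,z)-A(v',z')\|\le\|z-z'\|+2\pi|v-v'|$ on $\Theta$. By Lemma A.3, there is a set $S\subset\Theta$ with $\log\#S=O(p)$ whose image is a $p^{-s}$-net of $A(\Theta)$.

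Apply Lemma 5.3 with $A(f^\circ)$ a net point nearest to $A(f^*)$. Since $np^{-2s}\ge p$, a union bound over $S$ and (5.10) give $\|A(\tilde f)-A(f^*)\|=O(p^{-s})$ with probability at least $1-e^{-p}$.

It remains to pass from the image to the profile. With $\theta=2\pi j(v-v')$, we have $\kappa=\langle\psi_{j,v},\psi_{j,v'}\rangle=\sin\theta/\theta\in[-1/4,1]$. Therefore
$$
\|z_j\psi_{j,v}-z_j'\psi_{j,v'}\|^2=\frac{1+\kappa}2(z_j-z_j')^2+\frac{1-\kappa}2(z_j+z_j')^2\ge\frac14(z_j-z_j')^2 .
$$
Different values of $j$ give orthogonal terms. Hence $\|z-z'\|\le2\|A(v,z)-A(v',z')\|$. ∎

### 5.5 Proof of Theorem 4.2

Use the chains of blocks from the case $q>1$ of Section 5.1, with one change in (5.5). For $d=2^\nu$, let $J_{i+1}$ be the least power of two that is at least
$$
\max\big\{2J_i,\ a_i^{-(\nu+i+1)/\alpha}\big\}.
$$
The proof of (S) did not use the last inequality in (5.3), so (S) still holds. For each $k$, that inequality holds for all but finitely many links. The exceptional components have bounded derivatives by (5.4). Hence (D$_k$) holds for every $k$.

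Lemma 5.2 and Steps 1 to 3 of Section 5.2 apply unchanged and give $R_A(r,m,1)\ge a_r/4$. Here $\nu$ and $\log(1/a_0)$ are $O(\log\log n)$. The new recursion gives
$$
\log(1/a_{i+1})\le C(\nu+i+1)\log(1/a_i).
$$
For fixed $r$, it follows that $\log(1/a_r)=O\big((\log\log n)^{r+1}\big)$. ∎

## A Tools

**Lemma A.1** (Hoeffding; Gilbert–Varshamov). *At most a fraction $e^{-d/8}$ of $\{-1,1\}^d$ lies within Hamming distance $d/4$ of a given point. Consequently, greedy selection and scaling by $d^{-1/2}$ give at least $e^{d/8}$ unit vectors with pairwise distances at least one.*

**Lemma A.2** (Kolmogorov, 1939). *If $l\ge1$, $\varphi\in C^l(\mathbb R)$, and $\varphi$ and $\varphi^{(l)}$ are bounded, then*
$$
\|\varphi'\|_\infty\le2\,\|\varphi\|_\infty^{1-1/l}\,\|\varphi^{(l)}\|_\infty^{1/l}.
$$

**Lemma A.3** (entropy of ellipsoids; see Kolmogorov and Tikhomirov, 1959, and Mityagin, 1961). *For $t>0$ and $0<\eta\le1$, every subset of $\{\|f\|_t\le1\}$ that is $\eta$-separated in $\ell^2$ has at most $\exp(C_t\eta^{-1/t})$ elements.*
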